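# Subspace Clustering Using Powered Angular Affinity: An Exact Threshold for Dependent Subspaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank representation separates subspaces exactly only when they are independent, and a log-determinant penalty does not change this. In practice the representation is normalized and raised entrywise to a hand-tuned power $\phi$. We determine when this power makes dependent subspaces independent. For almost every arrangement of subspaces of $\mathbb R^D$ with dimensions $d_k\le cD/\log^6D$, and for every $\phi$, this happens if and only if
$$\sum_k\binom{d_k+\phi-1}{\phi}\le\binom{D+\phi-1}{\phi}.$$
We deduce the exact range of exponents for which a second log-determinant pass recovers all clusters. The underlying theorem extends the Hartshorne–Hirschowitz theorem from projective lines to subspaces of nearly linear dimension. It proves a conjecture of Carlini, Catalisano and Geramita in that range, for all degrees and any number of subspaces.

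**Keywords:** Subspace clustering, low-rank representation, angular affinity, Hilbert function

## 1. INTRODUCTION

Subspace clustering partitions data drawn from subspaces $S_1,\dots,S_K\subset\mathbb R^D$. The exactness theory of low-rank representation (LRR) requires independent subspaces [7, 13]. It therefore covers at most $D/d$ subspaces of dimension $d$.

Peng, Kang, Li and Cheng [16] use the penalty $F(X)=\log\det(I+X^TX)$ in place of the nuclear norm. They then extract unit vectors $\bar u_i$ from the optimal representation and form the affinity $|\langle\bar u_i,\bar u_j\rangle|^\phi$. They observe that raising $\phi$ helps to separate clusters but weakens each cluster internally, and they choose $\phi$ empirically.

On clean data, the two penalties have the same minimizer. The power, however, changes the linear structure: it replaces each subspace by its $\phi$-th symmetric power. This raises the question of how many dependent subspaces a given exponent can make independent. A dimension count gives an upper bound. Whether generic subspaces attain it is the subject of a conjecture in algebraic geometry [5].

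We make two contributions. First, we prove that the dimension count is exact for subspaces of dimension at most $cD/\log^6D$, with no restriction on $K$ or $\phi$ (Theorem 3.1). For equal dimensions, this range cannot be extended beyond $D/2$. Second, we turn the empirical trade-off of [16] into two inequalities that are jointly necessary and sufficient for a two-pass algorithm to cluster exactly (Theorem 4.1).

Section 2 reviews earlier work. Section 3 proves the main theorem, and Section 4 applies it to clustering. Section 5 gives examples and limitations, and Section 6 concludes.

## 2. RELATED WORK

### 2.1 Low-Rank and Angular Methods

For clean data, LRR returns the shape interaction matrix [7, 13]. Ji, Salzmann and Li [12] note that normalizing and powering this matrix amounts to applying a polynomial kernel. Kernel versions of LRR appear in [19]. Sparse and thresholding methods handle dependent subspaces under conditions on their angles and on the distribution of the points [10, 17].

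### 2.2 Algebraic Methods

Generalized PCA uses polynomials that vanish on the arrangement [14]. Derksen [8] counts them for transversal arrangements in degrees at least $K$. Chandra et al. [6] cluster subspaces whose tensor powers are independent. Bhaskara et al. [3] prove a quantitative form of this independence for smoothed subspaces when the dimension count holds with room to spare.

### 2.3 Generic Unions of Linear Spaces

Hartshorne and Hirschowitz [9] proved that the dimension count is exact for two-dimensional subspaces when $D\ge4$. Carlini, Catalisano and Geramita [5] allowed one additional three-dimensional subspace. They conjectured exactness whenever $d_k+d_l\le D$ for all $k\ne l$; see also [2]. To our knowledge, the conjecture was not known for arbitrarily many subspaces of dimension $d\ge3$ in all degrees.

The closest general bound comes from the stationarity argument of Nenashev [15] and of Blomenhofer and Casarotti [4]. Put $w=\binom{d+\phi-1}{\phi}$ and $u=\binom{D+\phi-1}{\phi}$. Their argument gives independence for $K\le u/w-w$. For fixed $\phi$, this says nothing once $d$ exceeds a constant times $\sqrt D$.

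We use that argument in Lemma 3.3 and the classical Horace method [11] in Lemma 3.2. Lemma 3.1 is in the spirit of the collisions of [9] and the differential Horace method [1]. The new step is to collide two subspaces so that their conditions can be used in any order, and then to choose the order by Prouhet's identity [18]. This removes all rounding loss from the induction.

## 3. FORMULATION AND ANALYSIS

### 3.1 The Main Theorem

For a vector space $S$, let $S^\phi$ be the span of all products of $\phi$ vectors of $S$ in the symmetric algebra. It is spanned by the powers $x^\phi$. If $\dim S=a$, its dimension is $w_\phi(a)=\binom{a+\phi-1}{\phi}$. Logarithms are to base 2.

**THEOREM 3.1.** *There is an absolute constant $c>0$ with the following property. Let $D\ge2$ and $1\le d_1,\dots,d_K\le cD/\log^6D$. For almost every choice of subspaces $S_k\subset\mathbb R^D$ with $\dim S_k=d_k$, and for every $\phi\ge1$,*
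$$\dim\sum_{k=1}^KS_k^\phi=\min\Big\{\sum_{k=1}^Kw_\phi(d_k),\ w_\phi(D)\Big\}.$$

The left side is the Hilbert function of $\bigcup_kS_k$. It is the generic rank of a matrix of integer polynomials, so the result also holds generically over any field of characteristic zero.

We repeatedly use
$$w_\phi(a)-w_\phi(a-1)=w_{\phi-1}(a)=\frac{\phi}{a+\phi-1}\,w_\phi(a).\tag{1}$$
If all $d_k\le s\le t/2$, then $\frac{s+\phi-1}{t+\phi-1}\le1-\frac1{2\phi}$, and (1) gives
$$\sum_kw_\phi(d_k)\ge\Big(1-\frac1{4\phi}\Big)w_\phi(t)\ \Longrightarrow\ \sum_kw_{\phi-1}(d_k)\ge\Big(1+\frac1{4\phi}\Big)w_{\phi-1}(t).\tag{2}$$

### 3.2 Merging and Splitting

Let $V=\mathbb R^t$ and fix a hyperplane $H\subset V$.

**DEFINITION 3.1.** A *block* is a pair $(a;I)$ with $I\subseteq\{1,\dots,a\}$. Its *height* is $a$, the elements of $I$ are its *items*, and it is *plain* if $I=\emptyset$. Its *mass* in degree $\phi$ is
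$$w_\phi(a)+\sum_{i\in I}w_{\phi-1}(i)\le2w_\phi(a).$$
A *realization* chooses vectors $x_1,\dots,x_a$ and $y_i$, $i\in I$, in $V$, and forms the space
$$X_a^\phi+\sum_{i\in I}y_iX_i^{\phi-1},\qquad X_i=\operatorname{span}(x_1,\dots,x_i).$$
A *marked* block must have all its vectors in $H$. A list of blocks *fills* $(t,\phi)$ if some realizations of its members sum to $V^\phi$.

Filling is the nonvanishing of a minor. If it holds for one choice of vectors, it therefore holds for almost every choice.

**LEMMA 3.1 (merging).** *Replace two unmarked plain blocks of heights $a\ge b$ by the unmarked block $(a;\{1,\dots,b\})$. If the new list fills $(t,\phi)$, so does the old one.*

**PROOF.** Take a filling realization of the new list. Realize the two old blocks by $X_a$ and by the span of $x_i+\delta_iy_i$, $i\le b$, where $\delta_i=\delta^{b+1-i}$. Consider a monomial $x^\alpha$ of degree $\phi$ whose largest index is $i\le b$. As $\delta\to0$,
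$$\frac{\prod_j(x_j+\delta_jy_j)^{\alpha_j}-x^\alpha}{\alpha_i\delta_i}\longrightarrow y_i\,x_i^{\alpha_i-1}\prod_{j<i}x_j^{\alpha_j}.$$
The left side lies in the sum of the two old spaces. The limits span $\sum_{i\le b}y_iX_i^{\phi-1}$. A spanning set remains spanning under small perturbations. □

A *step* passes from $V$ to $H$. In a step, each block $(a;I)$ takes one of three actions, and marked blocks must take the first.

- It stays unchanged.
- It *releases* an item $i\in I$ and becomes $(a;I\setminus\{i\})$. It emits a marked plain block of height $i$.
- If $a\notin I$, it is *lowered* to $(a-1;I)$. It emits an unmarked plain block of height $a$.

The emitted blocks, taken in degree $\phi-1$, form the *residual*. The remaining blocks, with marks erased and blocks of height zero deleted, form the *trace*. By (1), the masses of the residual and the trace add up to the original mass.

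**LEMMA 3.2 (splitting).** *If the trace fills $(t-1,\phi)$ and the residual fills $(t,\phi-1)$, then the list fills $(t,\phi)$.*

**PROOF.** Write $H=\ker z$, and let $\partial$ be the derivation with $\partial v=z(v)$ for $v\in V$. It maps $V^\phi$ onto $V^{\phi-1}$ with kernel $H^\phi$.

Choose $y_i$ generically in $V$ for each released item, and $x_a$ generically in $V$ for each lowered block. Choose all other vectors generically in $H$. The resulting sum $E$ contains a generic realization of the trace, so $E\supseteq H^\phi$.

For a released item, $\partial(y_iX_i^{\phi-1})=X_i^{\phi-1}$ with $X_i$ generic in $H$. For a lowered block, $\partial X_a^\phi=X_a^{\phi-1}$ with $X_a$ generic in $V$. Each block emits at most once, so these subspaces are chosen independently. Hence $\partial E=V^{\phi-1}$, and $E=V^\phi$. □

The *top move* of $(a;I)$ is to release $a$ if $a\in I$, and to be lowered otherwise. At most two top moves reduce the height.

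### 3.3 A Direct Filling Criterion

In this subsection all blocks are plain and have height at most $s\le t/2$. They are realized by independent Gaussian vectors. The *type* of a block is its height together with its mark.

**LEMMA 3.3.** *Suppose that the spaces of a list are almost surely dependent in degree $n\ge1$. Add $w_n(s)$ blocks of each type that occurs in the list. Then the new sum almost surely contains $H^n$. If there are no marks, it equals $V^n$.*

**PROOF.** Some member $S^n$ meets the sum of the others nontrivially. Let $E_j$ be the sum of the others together with $j$ new blocks of each type. Let $f_j$ be the almost sure dimension of $E_j\cap S^n$. Since $1\le f_0\le f_1\le\dots\le w_n(s)$, we have $f_j=f_{j+1}$ for some $j<w_n(s)$.

Resample one summand of $E_j$ to obtain $E_j'$. Both $E_j\cap S^n$ and $E_j'\cap S^n$ have dimension $f_j$. Both lie in $(E_j+E_j')\cap S^n$, whose dimension is at most $f_{j+1}$. They are therefore equal. Resampling all summands in turn shows that $E_j\cap S^n$ almost surely equals a nonzero space $Q(S)$ depending only on $S$.

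Invertible linear maps that preserve $S$ and $H$ preserve null sets, so they preserve $Q(S)$. Given $0\ne x\in S\cap H$, extend $x$ to a basis of $S\cap H$ and then to a basis of $S$. The upper unitriangular maps in this basis extend to maps of $V$ preserving $H$. A nonzero invariant subspace of this unipotent group contains a nonzero fixed vector. The fixed vectors in $S^n$ are the multiples of $x^n$, so $x^n\in Q(S)$.

By Fubini's theorem, almost every $E_j$ contains $x^n$ for a dense set of $x\in H$. Hence it contains $H^n$. If $S\cap H=0$, then $S$ is an unmarked line and $Q(S)=S^n$, so the same argument gives $E_j=V^n$. When there are no marks, run the proof with $V$ in place of $H$. □

**PROPOSITION 3.1.** *Suppose that a list has mass $w_n(t)$ in degree $n$ and marked mass at most $w_n(t)/(8n)$. If it has more than $2s\,w_n(s)^2$ marked blocks of height one, then it fills $(t,n)$.*

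**PROOF.** We first show that the unmarked blocks fill $(t,n-1)$. This is clear for $n=1$. For $n\ge2$, set aside $w_n(s)$ unmarked blocks of each height, or all of them if there are fewer. This removes mass at most $s\,w_n(s)^2\le w_n(t)/(8n)$. By (2), the other unmarked blocks are dependent in degree $n-1$. Lemma 3.3, applied with the blocks set aside, proves the claim.

Now remove the $p$ marked blocks of height one, and let $E$ be the sum of the rest. Applying $\partial$ and the claim gives
$$E+H^n=V^n.\tag{3}$$
If the sum defining $E$ were not direct, Lemma 3.3 and (3) would let us fill $(t,n)$ by adding mass at most $2s\,w_n(s)^2<p$. This contradicts the dimension count. So $E$ has codimension exactly $p$. By (3), some $p$ powers $x^n$ with $x\in H$ complete it. □

### 3.4 Releasing a Prescribed Mass

Fix the dimension $D$ of Theorem 3.1 and put $\ell=\max\{20,\lceil\log D\rceil\}$. For $\phi\ge2$, write $n=\phi-1$ and $w=w_n$. Releasing item $i$ emits mass $w(i)$.

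**LEMMA 3.4.** *Let $a\le D$, and take $70^n\ell$ blocks that each contain the items $1,\dots,a$. They can serve in $\lceil a/(24n)\rceil$ steps, making one top move each between consecutive services, in the following sense. At each service there is an integer $\beta$ such that they can release any prescribed integer mass in $[\beta,\beta+w(a)]$.*

**PROOF.** If $a\le24n$, there is only one service and $w(a)\le(25e)^n\le70^n$. Take $\beta=0$ and let the required number of blocks release item 1.

Suppose $a>24n$. Choose an integer $B$ with $a/(8n)<2^B\le a/(4n)$. Every power of two up to $2^{nB}$ is a product $h_1\cdots h_n$ of positive integers $h_j\le2^B$. Put $h_J=\sum_{j\in J}h_j$. The polynomial $w$ has degree $n$ and leading coefficient $1/n!$, so
$$\sum_{J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}\,w(x+h_J)=h_1\cdots h_n.\tag{4}$$

A *switch* consists of $2^{n-1}$ blocks indexed by $J\subseteq\{1,\dots,n-1\}$. Block $J$ releases either $x+h_J$ or $x+h_J+h_n$. These two items have opposite signs in (4). The switch can thus release all negative terms or all positive terms, and the two masses differ by its *value* $h_1\cdots h_n$.

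Use one switch of each value $1,2,4,\dots,2^{nB-1}$, and $24^n$ switches of value $2^{nB}$. They need at most $2^{n-1}(n\ell+24^n)\le70^n\ell$ blocks. Since $w(a)\le(3a/n)^n\le24^n2^{nB}$, subsets of these values represent every integer in $[0,w(a)]$. Let $\beta$ be the mass released when all switches choose their negative terms.

It remains to choose $x$ for each switch so that all its candidate items are present. Take $1\le x\le a/4$, so that these items are at most $a/2$. There are at most $a/12$ services, so the top moves remove no such item. An earlier service with parameter $x'$ excludes only $x'$ and $x'\pm h_n$. At most $a/4-3$ values are excluded, and a valid $x$ remains. □

### 3.5 The Inductive Algorithm

Let $T=4C\ell^6$, where $C$ is a sufficiently large absolute integer. For $r\ge1$ define
$$\Lambda(r)=\lceil Tr^{1+20/\ell}\rceil,\qquad s_\phi(r)=r-\min\{\phi,\lfloor r/\ell\rfloor\}.$$
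The increments of $s_\phi$ are 0 or 1, and $s_\phi(r)\ge(1-1/\ell)r$.

For $r\ge2$, Bernoulli's inequality gives $\Lambda(r)-\Lambda(r-1)\ge(1+10/\ell)Tr^{20/\ell}-1$. Consequently
$$\Lambda(r)-\Lambda(r-1)\ge\Big(1+\frac1\ell\Big)\frac{\Lambda(r)}{s_\phi(r)}+4\ge T.\tag{5}$$

**PROPOSITION 3.2.** *Let $r_0\ge1$ and $\Lambda(r_0)<t_0\le D$. Consider a list of plain blocks with heights at most $s_\phi(r_0)$, mass at least $w_\phi(t_0)$, and marked mass at most $w_\phi(t_0)/(8\phi)$. This list fills $(t_0,\phi)$.*

The proof occupies the rest of this subsection and the next. We use induction on $\phi$. For $\phi=1$, assign coordinate vectors to the blocks. Now let $\phi\ge2$.

Shrinking a block only shrinks its space. We may therefore reduce heights one at a time while the mass stays at least $w_\phi(t_0)$. The mass is then $w_\phi(t_0)+\eta$ with $0\le\eta<w(s_\phi(r_0))$.

We perform steps in dimensions $t=t_0,t_0-1,\dots,T+1$. The *target* mass of the residual is $w(t_0)+\eta$ at the first step and $w(t)$ afterwards. Each trace then has mass exactly $w_\phi(t-1)$.

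*Round* $r\ge2$ consists of the steps with $\Lambda(r-1)<t\le\Lambda(r)$. In it we write $s=s_\phi(r)$, so that $2\le s\le r$ and $t-1\ge Tr/2$. The round is *early* if $r\ge\phi\ell$ and *late* otherwise.

The *pool* consists of the blocks that have never been merged. To form a *batch* of size $m$, take the $2m$ tallest unmarked pool blocks and merge them in pairs. Let $a$ denote the least of their heights.

**Algorithm 1: One step**

1. Select the serving batch.
   - In an early round, use the batch scheduled for this step. If there is none, form a batch of size $70^n\ell$ and schedule it for the $\lceil a/(24n)\rceil$ steps $t,t-2,t-4,\dots$. The batch formed at $t_0$ serves only once. Lemma 3.4 supplies $\beta$.
   - In a late round, cancel all schedules and form a batch of size $4r\,w(r)^2$. It serves once, by releasing copies of item 1. Put $\beta=3r\,w(r)^2$.
2. Every other merged block makes its top move.
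3. Lower unmarked pool blocks, tallest first and each at most once, until the mass missing from the target is at most $\beta+w(a)$.
4. The serving batch releases exactly the missing mass.

### 3.6 Analysis of the Algorithm

Put $\varepsilon=1/(8\ell\phi)$. Let $G$ be the number of merged blocks, including any batch to be formed at the current step. We prove by induction on the steps that
$$\text{all heights are at most }s,\tag{6}$$
$$G\,w(s)\le\varepsilon\,w(t).\tag{7}$$
In each of the next three lemmas, we assume that all earlier steps were carried out and satisfied (6) and (7).

No batch serves in two consecutive steps. A merged block therefore loses height within any four steps, and one of initial height $h$ disappears within $4h$ steps.

**LEMMA 3.5.** *Inequality (7) holds at the current step.*

**PROOF.** *Case 1: the round is early.* Exclude the first batch and the batch about to be formed. Group the other surviving batches by their greatest initial height, in ranges $[2^b,2^{b+1})$. There are at most $\ell$ groups.

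The batches of group $b$ were formed within the last $2^{b+3}$ steps. Batches take the tallest pool blocks, and pool heights never increase. Thus every batch in the group except the last has $a\ge2^b$. Two batches of the group formed at steps of the same parity are then at least $2^b/(12n)$ steps apart. Each group has at most $2(96n+1)$ batches, so
$$G\le200\,n\ell^2\,70^n.$$
Since $s+n\le r$, we have $w(s)/w(t)\le(r/t)^n\le(2/T)^n$. Hence
$$\frac{G\,w(s)}{\varepsilon\,w(t)}\le1600\,n(n+1)\,\ell^3\,(140/T)^n\le1.$$

*Case 2: the round is late.* A batch formed in round $r'$ lasts at most $4r'$ steps. If it survives to round $r$, then (5) gives $r'-r-1\le r'/4$, so $r'\le2r$.

Its size is at most $4r'w(r')^2$. For an early batch this follows from $r'\ge\ell$ and $w(r')\ge(r'/n)^n\ge\ell^n$.

Put $\omega=w(2r)$, so that $\omega\ge\max\{2r,\phi\}$. Then $G\le64r^2\omega^2$ and $G\,w(s)/\varepsilon\le128\,\ell\,\omega^6$. It suffices to show that $w(t)\ge128\,\ell\,\omega^6$. With $y=2r$ and $R=C\ell^6$,
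$$\omega\le\binom{y+n}{n},\qquad w(t)\ge\binom{Ry+n}{n}.$$

If $n\le y$, then $\omega\le(2ey/n)^n$ and $w(t)\ge(Ry/n)^n$. The round is late, so $y/n\le4\ell$. Therefore
$$\frac{w(t)}{\omega^6}\ge\Big(\frac{R}{(2e)^6(4\ell)^5}\Big)^n\ge128\,\ell.$$

If $n>y$, put $k=\lfloor n/y\rfloor$. Then $\omega\le(3ek)^y$ and $w(t)\ge\binom{R+k}{k}^y$. Also $\binom{R+k}{k}\ge\frac R7\binom{k+6}{6}\ge Rk^6/7!$. Therefore
$$\frac{w(t)}{\omega^6}\ge\Big(\frac{R}{7!\,(3e)^6}\Big)^y\ge128\,\ell.\qquad\square$$

**LEMMA 3.6.** *If (6) and (7) hold, the current step can be carried out. The pool emits mass at least $(1-\varepsilon)w(t)$, and the residual fills $(t,n)$.*

**PROOF.** By (1) and (7), the merged blocks and those taken for a new batch have mass at most $2G\,w_\phi(s)\le2\varepsilon\,w_\phi(t)$. The unmarked pool therefore retains mass at least $(1-\frac1{4\phi})w_\phi(t)$. In particular, the batch can be formed.

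By (2), lowering the whole unmarked pool would emit at least $(1+\frac1{4\phi})w(t)$. This exceeds the target, because at the first step $\eta<w(s)\le\varepsilon\,w(t)$.

All merged blocks together can emit at most $\varepsilon\,w(t)$. The missing mass thus exceeds $\beta+w(a)$ at the start of line 3. Each unmarked pool block has height at most $a$, so each lowering emits at most $w(a)$. Line 3 stops with the missing mass in $[\beta,\beta+w(a)]$, and line 4 is possible. The pool emits at least $(1-\varepsilon)w(t)$, and the marked mass of the residual is at most $\varepsilon\,w(t)\le w(t)/(8n)$.

In an early round, the residual has heights at most $s=r-\phi\le s_n(r-1)$, and $t>\Lambda(r-1)$. It fills by Proposition 3.2 in degree $n$.

In a late round, the residual has at least $3r\,w(r)^2$ marked blocks of height one. At the first step, delete $\eta$ of them. More than $2s\,w(s)^2$ remain, and Proposition 3.1 applies. □

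**LEMMA 3.7.** *Condition (6) holds at the current step, and also after the last step with $s=s_\phi(1)=1$.*

**PROOF.** Heights never increase, so (6) holds in rounds $r\ge r_0$. It suffices to show that every completed round $r\le r_0$ eliminates height $s=s_\phi(r)$. Such a round starts after the first step, so it has no marked blocks.

Put $\tau=\Lambda(r)$ and $L=\Lambda(r)-\Lambda(r-1)-4$, and define
$$q=\frac{w_\phi(s-1)}{w_\phi(s)}=\frac{s-1}{s+\phi-1},\qquad\rho=\frac{w_\phi(\tau-L)}{w_\phi(\tau)}.$$
Suppose that a pool block of height $s$ survives the first $L$ steps. Then every pool block lowered during those steps had height $s$. Such blocks can emit at most $(1-q)w_\phi(\tau)$ in total. Lemma 3.6 and (1) give
$$(1-\varepsilon)(1-\rho)\le1-q.\tag{8}$$
By (5), $L/(\tau+j)\ge(1+1/\ell)/(s+j)$ for every $j\ge0$. Hence
$$\rho=\prod_{j=0}^{\phi-1}\Big(1-\frac{L}{\tau+j}\Big)\le\Big(1-\frac{1+1/\ell}{s}\Big)\prod_{j=1}^{\phi-1}\Big(1-\frac1{s+j}\Big)=q-\frac{1-q}{\ell\phi}.$$
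So $1-\rho\ge(1-q)(1+\frac1{\ell\phi})$, which contradicts (8).

After these $L$ steps, no new merged block of height $s$ can be formed. The existing ones lose height in the remaining four steps. □

**PROOF OF PROPOSITION 3.2.** The three lemmas carry the algorithm to dimension $T$. The final list has mass $w_\phi(T)$, and its blocks have height one. Their spaces have the form $\operatorname{span}(x^\phi)$ or $\operatorname{span}(x^\phi,yx^{\phi-1})$.

A generic $x^\phi$ enlarges any proper subspace $E$ of $(\mathbb R^T)^\phi$. If $E$ has codimension at least two, take independent forms $f,g$ of degree $\phi$ that annihilate it. Since $f/g$ is not constant, $f(x)\,\nabla g(x)\cdot y-g(x)\,\nabla f(x)\cdot y$ is not identically zero. A generic space of the second kind therefore raises $\dim E$ by two.

It follows that the final list fills $(T,\phi)$. Applying Lemmas 3.2 and 3.1 backwards through the steps shows that the original list fills $(t_0,\phi)$. □

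**PROOF OF THEOREM 3.1.** Let $d=\max_kd_k$ and $r_0=2d$. Then $s_\phi(r_0)\ge d$. Since $r_0^{20/\ell}\le2^{20}$, a sufficiently small $c$ ensures that $\Lambda(r_0)<D$.

If $\sum_kw_\phi(d_k)\ge w_\phi(D)$, apply Proposition 3.2 with $t_0=D$ and no marks. Otherwise, add blocks of height one until equality holds. The enlarged list fills, so its sum is direct, and so is the original sum. Finally, take the union of the exceptional null sets over all $\phi$. □

## 4. SUBSPACE CLUSTERING WITH THE POWERED AFFINITY

Let $A=[a_1,\dots,a_N]$ be a matrix of clean data. The first two lines below are the clean-data construction of [16]. We omit its absolute value, which has no effect for even $\phi$. The last two lines replace spectral clustering by a second use of the same objective.

**Algorithm 2: Two-pass log-determinant clustering**

1. Let $X^*$ minimize $F(X)$ subject to $A=AX$.
2. From the skinny SVD $X^*=U\Sigma V^T$, normalize the rows of $U\Sigma^{1/2}$ to obtain $\bar u_i$. Set $W_{ij}=\langle\bar u_i,\bar u_j\rangle^\phi$.
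3. Let $Z^*$ minimize $F(Z)$ subject to $W=WZ$.
4. Return the connected components of the graph of nonzero entries of $Z^*$.

As with the nuclear norm [13], both passes have closed forms.

**PROPOSITION 4.1.** *For any matrix $M$, the unique minimizer of $F(X)$ subject to $M=MX$ is the orthogonal projector $\Pi$ onto the row space of $M$.*

**PROOF.** The feasible matrices are $X=\Pi+Y$ with $\Pi Y=0$. For these, $X^TX=\Pi+Y^TY$. The function $\log\det$ is strictly increasing on positive definite matrices. □

**THEOREM 4.1.** *Let the subspaces be generic as in Theorem 3.1. Draw $N_k\ge2$ independent points from any distribution with a density on $S_k$. Almost surely, Algorithm 2 returns the true clusters if and only if*
$$\sum_{k=1}^K\binom{d_k+\phi-1}{\phi}\le\binom{D+\phi-1}{\phi}\qquad\text{(separability)}\tag{9}$$
*and*
$$N_k>\binom{d_k+\phi-1}{\phi}\ \text{ for every }k\qquad\text{(cohesiveness)}.\tag{10}$$

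**PROOF.** By Proposition 4.1, $\bar u_i$ is a positive multiple of the image of $a_i$ under one linear map, which is injective on the span of the data. The matrix $W$ is the Gram matrix of the tensors $\bar u_i^{\otimes\phi}$. Up to a rescaling of coordinates, $\ker Z^*=\ker W$ is therefore the space of linear relations among the powers $a_i^\phi$.

An orthogonal projector is block diagonal for a partition exactly when its kernel splits along that partition. So $Z^*$ is block diagonal exactly when the powers in the different parts span independent spaces.

A proper subspace of $S_k^\phi$ contains $x^\phi$ only for $x$ in a null set. Hence, almost surely, any $j$ powers from cluster $k$ have rank $\min\{j,w_\phi(d_k)\}$.

Assume (9) and (10). By Theorem 3.1, the spaces $S_k^\phi$ are independent, so no edge joins different clusters. If a cluster is divided into two nonempty parts, (10) implies that their ranks add up to more than $w_\phi(d_k)$. Each cluster is therefore connected.

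Conversely, assume that the output is correct. If $N_k\le w_\phi(d_k)$, the powers in cluster $k$ are independent, and that cluster splits into singletons. So (10) holds, and the powers in each cluster span $S_k^\phi$. These spaces are independent in $(\mathbb R^D)^\phi$, which forces (9). □

By (1), each ratio $w_\phi(d_k)/w_\phi(D)$ decreases with $\phi$. Thus (9) is a lower bound on the exponent and (10) is an upper bound. The successful exponents form an explicit interval, possibly empty, that does not depend on the angles or the sampling densities.

## 5. EXAMPLES AND LIMITATIONS

### 5.1 Equal Dimensions

For $K$ subspaces of dimension $d$, condition (9) reads
$$K\le\prod_{j=0}^{\phi-1}\frac{D+j}{d+j}.$$
At $\phi=1$ this is the classical bound $K\le D/d$.

Suppose that $d\sim D^{1-\alpha}$ and $K\sim D^\kappa$, where $0<\alpha<1$, $\kappa>0$, and $\kappa/\alpha$ is not an integer. For large $D$, the least exponent satisfying (9) is $\lceil\kappa/\alpha\rceil$. Polynomially many points and arithmetic operations then suffice.

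### 5.2 Necessity of the Assumptions

Some bound on the dimensions is needed. If $d>D/2$, any two subspaces intersect, and so do their powers.

Genericity is also needed. Take nonparallel vectors $v_1,\dots,v_K\in\mathbb R^2$ and put $S_k=v_k\otimes\mathbb R^d$. These subspaces meet pairwise only at zero. However, for $x\ne0$ the vectors $v_k\otimes x$ lie in one plane, so their $\phi$-th powers are dependent whenever $K>\phi+1$.

### 5.3 Limitations

The constant $c$ produced by the proof is very small, so the guarantee concerns high dimensions. The data are noise-free, and we give no bound on the smallest nonzero eigenvalue of $W$. Theorem 4.1 concerns the two-pass algorithm rather than spectral clustering applied directly to $W$. No experiments were run.

## 6. CONCLUSION

For generic subspaces of dimension at most $cD/\log^6D$, an entrywise power makes exactly as many subspaces independent as the dimension count allows. This determines the Hilbert function of such arrangements in every degree, and it gives the exact trade-off between separability and cohesiveness for two-pass log-determinant clustering. Our proof does not reach the full conjectured range $d_k+d_l\le D$. That range and stability under noise remain to be settled.
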